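# Split Reverse Sampling: Near-Linear-Time Influence Estimation and Adaptive Minimum Cost Seed Selection under Independent Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In adaptive minimum cost seed selection (AMCSS), an advertiser buys seeds in rounds until η users are active. When costs differ, the best seed may be a cheap user with little influence, so small spreads must be estimated to relative error. Ordinary reverse sampling needs many samples for this, and influential users who are too expensive to buy can make every sample large.

We remove this obstacle for the independent cascade model on arbitrary directed graphs with $n$ nodes and $m$ edges. We construct, in $\tilde O((m+n)\epsilon^{-2})$ time, an oracle for the expected spread. For any seed set $S$ chosen independently of its coins, the oracle returns a $(1\pm\epsilon)$-estimate with high probability in $\tilde O(|S|\epsilon^{-2})$ time. The construction splits a reverse search whenever it descends to less influential nodes, and its analysis rests on a gluing inequality for directed percolation. From it we obtain `SPLIT`, an AMCSS policy for arbitrary positive costs. It always reaches η and has approximation ratio $(1+\epsilon)\ln\eta+O(\epsilon^{-3})$ against the optimal fully adaptive policy. Its computation over all rounds takes $\tilde O((m+n)\epsilon^{-4})$ sequential time. Here $\tilde O$ hides polylogarithmic factors in $n$, $1/\epsilon$ and, for the policy, the ratio of the largest to the smallest cost.

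## 1 INTRODUCTION

A campaign on a social network often has a fixed goal: reach η users at the lowest price. Since diffusion is random, it pays to buy a few seeds, watch their effect, and then buy more. This is the AMCSS problem. For equal costs, ASTI [21] solves it approximately in $O(\eta(m+n)\epsilon^{-2}\ln n)$ expected time by drawing multi-root reverse reachable sets (mRR-sets) in each round. MERIT [1] allows unequal costs and accelerates the sampling on GPUs, but gives no bound on the total work. Can the whole campaign be computed in nearly the time needed to read the network?

However, unequal costs break the usual accounting of reverse sampling. With equal costs, large samples indicate a very influential seed, and few samples suffice to find it. With unequal costs, that seed may be unaffordable. Suppose half of the nodes are expensive and form a cycle of sure edges. Each remaining node is cheap and enters the cycle with probability of order $n^{-1/2}$. Comparing the cheap nodes takes about $\sqrt n$ samples, and a constant fraction of these samples contain the whole cycle. One could contract this particular cycle, but a general network offers no such shortcut.

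In this paper, we let different parts of a reverse search be sampled at different rates. A node that a search reaches with probability about $2^{-j}$ is handled by $2^j$ weighted copies of the search. Influential nodes are then explored by few copies and weak nodes by many. Every node is visited a constant number of times in expectation. The difficulty is that the copies share their past, and we prove that this sharing costs only logarithmic factors in variance. Our contributions are as follows.

- We give an influence oracle with relative error and near-linear preprocessing time under the independent cascade model (Theorem 3.2 and Corollary 3.3). In particular, it estimates the spreads of all $n$ nodes at once. To our knowledge, even this special case had no near-linear algorithm.
- We prove a gluing inequality for directed graphs with independent edges (Lemma 3.4), which controls the variance.
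- We solve AMCSS under the same model, with arbitrary costs, in near-linear total time and polylogarithmically many rounds (Theorem 3.1). The leading term of the ratio is optimal unless NP ⊆ BPP.

Logarithmic ratios and polylogarithmic round counts were already known given exact expected marginal gains [2, 12]. Our main advance is the estimator and the running time it allows.

## 2 PRELIMINARIES

The network is a simple directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. Each edge $e$ has a probability $p(e)$, and each node has a cost $c(v)>0$. Let $\kappa=c_{\max}/c_{\min}$. Arithmetic operations and biased coin flips take unit time.

### 2.1 The Influence Diffusion Model

In the *independent cascade* (IC) model [16], each edge $e$ is *live* independently with probability $p(e)$. We write $S\leadsto A$ if a live path, possibly of length zero, leads from a node of $S$ to a node of $A$. Seeding $S$ activates all nodes reachable from $S$, and $I(S)$ is their number.

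### 2.2 Problem Definition

A *policy* repeatedly seeds a batch of inactive nodes, pays their costs, and observes the completed diffusion. It may see the state of every edge whose tail is active. The *residual graph* is the subgraph induced by the inactive nodes.

A history with active set $W$ is determined by the policy's coins and the edges with tails in $W$. We therefore have the following standard fact [15].

**Fact 2.1.** Given such a history, the edges with tails outside $W$ are independent and have their original probabilities.

**Definition 2.2 (AMCSS).** Given an integer $1\le\eta\le n$, find a policy of minimum expected cost among those that activate at least η nodes in every realization.

Fix an optimal policy $\pi^*$, which we may assume seeds one node at a time. Let $c^*$ be its random cost and $\mathrm{OPT}=\mathbb E[c^*]$.

### 2.3 Existing Solutions

Reverse sampling [5] collects the nodes that reach a random root. An mRR-set [21] uses about $n/\eta$ roots, so that spread far beyond η is discounted.

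We use an equivalent device with independent roots. Add a *target* $t$ and an edge $(u,t)$ of probability $q$ from every node $u$. Then
$$\Pr[S\leadsto t]=q\,\mathbb E[\psi_q(I(S))],\qquad \psi_q(x)=\frac{1-(1-q)^x}{q}=\sum_{k=0}^{x-1}(1-q)^k. \tag{1}$$
The function $\psi_q(x)$ is nondecreasing in $x$ and nonincreasing in $q$, and $\psi_q(1)=1$. For $q=\epsilon/r$ with $r$ a positive integer,
$$(1-\epsilon)\min\{x,r\}\le\psi_q(x)\le\min\{x,r/\epsilon\}. \tag{2}$$
It thus suffices to estimate $f(S)=\Pr[S\leadsto t]$ for one target. Ordinary reverse sampling needs about $1/f(S)$ searches to do so, and each may scan the whole graph.

## 3 THE SPLIT FRAMEWORK

`SPLIT` has three modules.

- `Explore` runs one reverse search with splitting.
- `Estimate` finds the splitting rates and builds the oracle.
- `Select` buys seeds in batches and calls `Estimate` only polylogarithmically often.

Throughout, $0<\epsilon\le1/4$. All proofs are in Section 7.

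**Theorem 3.1.** *Consider AMCSS under the IC model with arbitrary positive costs, and let $\Lambda=\log(2n\kappa/\epsilon)$. `SPLIT` always activates at least η nodes, and its expected cost is at most*
$$\big((1+O(\epsilon))\ln\eta+O(\epsilon^{-3})\big)\,\mathrm{OPT}.$$
*It uses $O(\epsilon^{-2}\Lambda^2)$ rounds and $O((m+n)\epsilon^{-4}\Lambda^8)$ total time in the worst case.*

Rescaling ε gives the ratio stated in the abstract. The policy relies on the following oracle.

**Theorem 3.2.** *Let a directed graph with independent edges, a target $t$, and $\delta,\zeta\in(0,1]$ be given. Put $\Lambda=\log(2n/(\epsilon\delta\zeta))$. In $O((m+n)\epsilon^{-2}\Lambda^6)$ time one can build a data structure that answers a query $S\subseteq V$ with a number $\hat f(S)$ in $O(|S|\epsilon^{-2}\Lambda^4)$ time. For each $S$ chosen independently of the construction, with probability at least $1-\delta$,*
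$$|\hat f(S)-f(S)|\le\epsilon\max\{f(S),\zeta\}.$$

Apply the theorem to the graph of Section 2.3 with $q=\zeta=\epsilon/n$. Every nonempty $S$ has $f(S)\ge q$, so (1) and (2), with $r=n$ and ε rescaled, give the next statement.

**Corollary 3.3.** *Under the IC model, after $\tilde O((m+n)\epsilon^{-2})$ preprocessing time, $\mathbb E[I(S)]$ can be estimated within a factor $1\pm\epsilon$ in $\tilde O(|S|\epsilon^{-2})$ time. This holds with high probability for each $S$ chosen independently of the preprocessing. In particular, all $n$ single-node spreads can be so estimated in $\tilde O((m+n)\epsilon^{-2})$ total time.*

### 3.1 Reverse Search with Splitting

In this subsection, every edge has probability at least $1/2$. Section 3.2 removes this assumption. We write $f(v)$ for $f(\{v\})$.

Our key inequality says that a set which rarely reaches $t$ also rarely reaches the nodes that often do.

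**Lemma 3.4 (Gluing).** *Let $A$ be a nonempty node set with $f(a)\ge\theta>0$ for all $a\in A$. For every $S$,*
$$\Pr[S\leadsto A]\le 6\lceil\log_2(|A|+1)\rceil\,\frac{f(S)}{\theta}.$$

A union bound with Harris's inequality would give the factor $|A|$ in place of the logarithm, which is too weak for near-linear time. Conditioning on the first visit to $A$ does not work directly either. The path from $A$ to $t$ may need edges that have already been found blocked.

Give each node a *level* $\ell(v)\in\{0,\dots,K\}$. The levels are *calibrated* if
$$f(v)\le 2\cdot2^{-\ell(v)}\ \text{ for all } v,\qquad f(v)\ge\tfrac12\cdot2^{-\ell(v)}\ \text{ whenever }\ell(v)<K. \tag{3}$$

The *state* of a reverse search is a pair $(D,F)$ of expanded nodes and frontier nodes, initially $(\emptyset,\{t\})$. To *expand* $w\in F$, move it to $D$ and flip the edges entering $w$. Then add to $F$ the tails of the live edges that are not yet in $D\cup F$.

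The *plain search* always expands a frontier node of the **largest** level, breaking ties by index. Thus it deals with the least influential nodes first. Algorithm 1 adds splitting.

```
Algorithm 1: Explore(j)
1  while F contains a node of level ≥ j do
2      if F contains a node of level > j then
3          Explore(j+1), then roll (D,F) back     // trial
4          Explore(j+1) with fresh coins          // continuation
5      else expand the first node of level j in F
```

A *run* is a call `Explore(0)` from the initial state. An expansion of $v$ is a *hit* for $S$ if $v\in S$ and $D\cap S=\emptyset$ just before the expansion. The hit has weight $2^{-\ell(v)}$. Let $Y(S)$ be the total weight of the hits in a run, including those inside trials.

**Example.** Take a path $v_K\to\dots\to v_1\to t$ with edge probabilities $1/2$ and $\ell(v_j)=j$. A plain search reaches $v_K$ with probability $2^{-K}$. In a run, every successful step is duplicated, so each $v_j$ is expanded once in expectation.

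**Lemma 3.5.** *For any levels, $\mathbb E[Y(S)]=f(S)$. In particular, a run expands $v$ exactly $2^{\ell(v)}f(v)$ times in expectation.*

**Lemma 3.6.** *Let $L=\lceil\log_2(n+1)\rceil$. For calibrated levels,*
$$\mathbb E[Y(S)^2]\le 50(K+1)L\,\max\{f(S),2^{-K}\}^2 .$$

The order of expansion serves both lemmas. A trial ends before it expands any node of a lower level, so it never repeats the expensive exploration behind an influential node. Moreover, when a split occurs, the entire frontier is still influential on the scale of that split. This is what Lemma 3.4 requires.

### 3.2 Estimation

Calibrated levels seem to require the values that we want to estimate, but they can be found one level at a time. The levels $\ell\equiv0$ are calibrated for $K=0$. Given calibrated levels for $K$, Lemma 3.6 lets us test which nodes of level $K$ have $f(v)$ of order $2^{-K}$. Moving the others to level $K+1$ gives calibrated levels for $K+1$.

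`Estimate` repeats this until $2^{-K}\le\zeta$ and then records the expansions of a final collection of runs. Section 7.4 gives the details.

### 3.3 Seed Selection

For an inactive node $v$, let $\gamma_q(v)=\mathbb E[\psi_q(I(\{v\}))]\ge1$, computed in the current residual graph. By (1), one application of Theorem 3.2 with $\zeta=q$ gives estimates $\hat\gamma_q(v)\in(1\pm\epsilon)\gamma_q(v)$ for all inactive nodes. We raise any estimate below 1 to 1.

The procedure `Filter(C)` computes these estimates with fresh coins and returns $\{v\in C:\hat\gamma_q(v)\ge\tau_i c(v)\}$. Algorithm 2 lowers the threshold $\tau_i$ in phases. Within a phase, it samples the remaining candidates at a slowly increasing rate.

```
Algorithm 2: Select
1  for i = 1, ..., ⌈log_{1+ε}(2nκ)⌉ do
2      τ_i ← (n/c_min)(1+ε)^(-i)
3      η_i ← η − (number of active nodes);  q ← ε/η_i
4      C ← Filter(inactive nodes);  x ← ε²/n²
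5      while C ≠ ∅ do
6          put each node of C into B independently with probability x
7          if B ≠ ∅ then
8              seed B and observe the diffusion
9              if at least η nodes are active then stop
10             C ← Filter(inactive nodes of C)
11         x ← min{1, (1+ε)x}
```

The next two lemmas concern the *ideal* execution, in which any estimate outside $(1\pm\epsilon)\gamma_q(v)$ is replaced by the true value. Let $\mathcal F_i$ be the history before phase $i$, and let $Z_i$ be the number of nodes activated in that phase. Put
$$\alpha_1=\frac{(1+\epsilon)(1+2\epsilon)}{1-\epsilon},\quad \alpha_2=\frac{1+\epsilon}{(1-\epsilon)^2},\quad \Delta_i=\min\Big\{\frac{Z_i}{\eta_i},\frac1\epsilon\Big\},\quad \rho_i=\frac{\eta_i}{\alpha_2\tau_i}.$$
After the policy stops, set $\Delta_i=\rho_i=0$. One may read $\Delta_i$ as the progress of phase $i$ and $\rho_i$ as its price.

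**Lemma 3.7.** *The expected cost of phase $i$, given $\mathcal F_i$, is at most $\alpha_1\alpha_2\,\rho_i\,\mathbb E[\Delta_i\mid\mathcal F_i]$.*

**Lemma 3.8.** *Let $\pi^*$ run on the same realization as `SPLIT`. For every $y>0$,*
$$\rho_i\Pr[c^*\le y\mid\mathcal F_i]\le\mathbb E[\min\{c^*,y\}\mid\mathcal F_i].$$

## 4 RELATED WORK

**Adaptive Seed Minimization.** Golovin and Krause [15] introduced the framework of adaptive submodularity. ASTI [21] has ratio $O(\ln^2\eta)$ for equal costs. MERIT [1] states a logarithmic ratio against a policy that spends the same amount as it does in each round. With exact marginal gains, Al-Thani, Cui and Nagarajan [2] prove the ratio $4(1+\ln\eta)$, and Esfandiari, Karbasi and Mirrokni [12] obtain polylogarithmically many rounds.

Lemma 3.8 follows [2] in truncating the optimal policy at a budget. Decreasing thresholds [3] and random batches for set cover [4] are standard. The slowly increasing sampling rate is used by Dhulipala et al. [10].

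**Influence Estimation and Maximization.** Seddighin [20] and Zhang [23] recently obtained near-linear time for non-adaptive influence maximization with equal costs. Zhang stops searches at reserved random seeds, which requires that any node can be bought.

The sketches of Cohen et al. [9] give relative error with respect to a supplied list of realizations, and their preprocessing grows with the length of that list. Sadeh, Cohen and Kaplan [19] bound the number of simulations in terms of the number of diffusion steps. Nguyen et al. [18] estimate the spread of one given seed set. Corollary 3.3 concerns the true expectation and has no limit on the number of steps.

**Splitting and Percolation.** Discarding a trial when it returns across the threshold at which it was created is the RESTART method of rare-event simulation [22]. Splitting has also been applied to network reliability [6]. What we add is the search order, the calibration, and a worst-case analysis on every graph.

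Kozma and Nitzan [17] conjectured a lossless form of Lemma 3.4 for undirected graphs. Our version loses a logarithm, allows directed edges, and uses no result about that conjecture. Its proof combines martingale transforms [7] with an iteration of John–Nirenberg type.

Taking ζ to be the product of the positive edge probabilities turns Theorem 3.2 into an FPRAS for directed two-terminal reliability. Feng and Guo [13] gave one for acyclic graphs. We claim no priority for this by-product.

## 5 CONCLUSION

Under independent cascade, every spread can be estimated to relative error after near-linear preprocessing. As a result, AMCSS with arbitrary costs admits a near-linear-time policy whose ratio has the optimal leading term.

Our bounds are sequential, the logarithmic exponents are not optimized, and we report no experiments. The results do not cover the linear threshold model. There the edges are dependent, and adaptive submodularity fails [8, 14].

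## REFERENCES

[1] *Efficient GPU-Accelerated Reverse Sampling for Adaptive Minimum Cost Seed Selection.* Manuscript. Artifacts at github.com/gongyguo/MERIT.

[2] H. Al-Thani, Y. Cui, V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[3] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.

[4] B. Berger, J. Rompel, P. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. JCSS, 1994.

[5] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[6] Z. Botev, P. L'Ecuyer, G. Rubino, R. Simard, B. Tuffin. Static network reliability estimation via generalized splitting. INFORMS J. Comput., 2013.

[7] D. Burkholder. Martingale transforms. Ann. Math. Statist., 1966.

[8] W. Chen, B. Peng, G. Schoenebeck, B. Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. arXiv:1911.08164.

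[9] E. Cohen, D. Delling, T. Pajor, R. Werneck. Sketch-based influence maximization and computation: scaling up with guarantees. CIKM 2014.

[10] L. Dhulipala, M. Dinitz, J. Łącki, S. Mitrović. Parallel set cover and hypergraph matching via uniform random sampling. DISC 2024.

[11] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.

[12] H. Esfandiari, A. Karbasi, V. Mirrokni. Adaptivity in adaptive submodularity. COLT 2021.

[13] W. Feng, H. Guo. An FPRAS for two terminal reliability in directed acyclic graphs. ICALP 2024.

[14] K. Fujii, S. Sakaue. Beyond adaptive submodularity: approximation guarantees of greedy policy with adaptive submodularity ratio. arXiv:1904.10748.

[15] D. Golovin, A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. arXiv:1003.3967.

[16] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

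[17] G. Kozma, S. Nitzan. A reduction of the θ(p_c)=0 problem to a conjectured inequality. Preprint, 2024.

[18] H. Nguyen, T. Nguyen, T. Vu, T. Dinh. Outward influence and cascade size estimation in billion-scale networks. SIGMETRICS 2017.

[19] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. ITCS 2020.

[20] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

[21] J. Tang, K. Huang, X. Xiao, L. Lakshmanan, X. Tang, A. Sun, A. Lim. Efficient approximation algorithms for adaptive seed minimization. SIGMOD 2019.

[22] M. Villén-Altamirano, J. Villén-Altamirano. RESTART: a method for accelerating rare event simulations. ITC-13, 1991.

[23] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

## 6 NOTATIONS

| Notation | Description |
|---|---|
| $f(S)$ | probability that $S$ reaches the target $t$ |
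| $\ell(v)$, $K$ | level of $v$, and largest allowed level |
| $(D,F)$ | expanded nodes and frontier of a reverse search |
| $Y(S)$ | total weight of the hits for $S$ in one run |
| $\gamma_q(v)$ | discounted spread of $v$ in the residual graph |
| $\eta_i$, $\tau_i$ | remaining quota and threshold at the start of phase $i$ |
| $\Delta_i$, $\rho_i$ | progress and price of phase $i$ |
| $c^*$, OPT | cost of the optimal policy, and its expectation |

## 7 MISSING PROOFS

### 7.1 Proof of Lemma 3.4

Let $r=\lceil\log_2(|A|+1)\rceil$ and $\beta=\theta/(3r)$. We prove $\Pr[S\leadsto A]\le2f(S)/\beta$. This is trivial if $f(S)\ge\beta$, so assume $f(S)<\beta$.

**Two martingales.** Explore forward from $S$. At each step, reveal one new edge whose tail is already known to be reachable from $S$. When none remains, pad with empty steps up to step $m$. Let $\mathcal G_k$ be the information after $k$ steps. For $a\in A$, define
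$$N_k=\Pr[S\leadsto t\mid\mathcal G_k],\qquad M^a_k=\Pr[S\cup\{a\}\leadsto t\mid\mathcal G_k].$$
Then $N_0=f(S)$, $M_0^a\ge\theta$ and $N_m\in\{0,1\}$. If $S\leadsto a$, then $M^a_m=N_m$.

Suppose step $k+1$ reveals $e=(u,w)$, and let $\omega$ indicate that $e$ is live. Then
$$N_{k+1}-N_k=(\omega-p(e))\,d,\qquad M^a_{k+1}-M^a_k=(\omega-p(e))\,d^a.$$
Here $d$ and $d^a$ are the probabilities, given $\mathcal G_k$, that $e$ is pivotal for the two respective events.

Suppose $e$ is pivotal for $S\cup\{a\}\leadsto t$. Without $e$, the node $w$ reaches $t$ and $S$ does not. Since $S$ reaches $u$ by edges revealed earlier, $e$ is also pivotal for $S\leadsto t$. Hence $d^a\le d$.

Moreover, $p(e)\ge1/2$ implies $0\le N_{k+1}\le2N_k$. Together these give
$$|M^a_{k+1}-M^a_k|\le|N_{k+1}-N_k|\le N_k. \tag{4}$$

**While $N$ is small, $M^a$ moves little.** Let $T$ be the first $k$ with $N_k\ge\beta$, or $m$ if there is none. Then $N_T\le2\beta$, and all increments up to time $T$ are smaller than β in absolute value.

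For a stopping time $\sigma\le T$, orthogonality of martingale increments and (4) give
$$\mathbb E[(M^a_T-M^a_\sigma)^2\mid\mathcal G_\sigma]\le\mathbb E[(N_T-N_\sigma)^2\mid\mathcal G_\sigma]\le\mathbb E[N_T^2\mid\mathcal G_\sigma]\le2\beta N_\sigma .$$
By Kolmogorov's maximal inequality,
$$\Pr\Big[\max_{\sigma\le k\le T}|M^a_k-M^a_\sigma|\ge2\beta\ \Big|\ \mathcal G_\sigma\Big]\le\frac{N_\sigma}{2\beta}. \tag{5}$$

Put $\sigma_0=0$. Let $\sigma_{j+1}$ be the first time in $(\sigma_j,T]$ at which $M^a$ differs from $M^a_{\sigma_j}$ by at least $2\beta$, if such a time exists. Call each such event a *move*. A move changes $M^a$ by less than $3\beta$.

By (5), the first move occurs with probability at most $f(S)/(2\beta)$. Each later move has conditional probability at most $1/2$, because $N_\sigma<\beta$ for $\sigma<T$. So $M^a$ makes $r$ moves with probability at most $2^{-r}f(S)/\beta$.

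**Conclusion.** Suppose $S\leadsto a$ and $N$ never reaches β. Then $T=m$ and $M^a_m=N_m=0$, so $M^a$ has fallen by at least $\theta=3r\beta$. This requires at least $r$ moves.

By Doob's maximal inequality, $N$ reaches β with probability at most $f(S)/\beta$. A union bound over $a\in A$ yields
$$\Pr[S\leadsto A]\le\frac{f(S)}\beta+|A|\,2^{-r}\frac{f(S)}\beta\le\frac{2f(S)}\beta.\qquad\square$$

### 7.2 Proof of Lemma 3.5

Delete the trials from a call `Explore(j)` started in state $s$. By downward induction on $j$, what remains is the plain search from $s$, stopped when the frontier has no node of level at least $j$. Let $g_j(s)$ be the probability that this stopped search makes a hit for $S$. It makes at most one.

We claim that
$$\mathbb E[\text{total weight of hits in } \texttt{Explore}(j)\text{ from } s]=2^{-j}g_j(s). \tag{6}$$

We again use downward induction on $j$. Let $h$ be the probability of a hit in Line 5 of the call itself. Let $s_1,s_2,\dots$ be the states in which the call reaches Line 3. There are none if $j=K$. The stopped search consists of the Line 5 expansions and the continuations from these states, so
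$$g_j(s)=h+\mathbb E\sum_b g_{j+1}(s_b).$$

A hit in Line 5 has weight $2^{-j}$. Given the past up to $s_b$, the trial and the continuation from $s_b$ each contribute expected weight $2^{-j-1}g_{j+1}(s_b)$. Adding these contributions proves (6).

For $j=0$ and the initial state, the plain search expands exactly the nodes that reach $t$. Hence $g_0=f(S)$. Finally, every expansion of $v$ is a hit for $\{v\}$, which gives the second statement. $\square$

### 7.3 Proof of Lemma 3.6

Call a state *$j$-safe* if every frontier node $a$ has $f(a)\ge2^{-j-1}$.

**Every call `Explore(j)` starts in a $j$-safe state.** This holds for $j=0$, since $f(t)=1$. A call at level $j\ge1$ starts in one of two situations.

- It starts in the initial state of its parent. That state is $(j-1)$-safe, and hence $j$-safe.
- It starts in the state reached just after its parent expanded a node $w$ of level $j-1$. Before that expansion, all frontier nodes had level at most $j-1<K$. By (3), they all had $f\ge2^{-j}$, including $w$. A new frontier node $u$ has $f(u)\ge p(u,w)f(w)\ge2^{-j-1}$.

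There is no other case, since a continuation at level $j$ returns with no frontier node of level at least $j$.

**A call from a safe state yields little weight.** Suppose the plain search from $s=(D,F)$ makes a hit. Then a live path leads from $S$ to $F$ using only edges whose heads are outside $D$. These edges have not been flipped in $s$. Thus $g_j(s)\le\Pr[S\leadsto F]$, where the right side refers to a fresh realization.

By (6) and Lemma 3.4, a call `Explore(j)` from any $j$-safe state has expected weight at most
$$2^{-j}\cdot6L\cdot2^{j+1}f(S)=12Lf(S). \tag{7}$$

**The weight after a hit.** Condition on the execution up to a hit at level $i$. The call stack contains one call at each level $0,\dots,i$. The rest of the level-$i$ call makes no hit, since $D$ meets $S$ throughout it.

For each $j=i,\dots,1$, the remaining execution contains at most two further pieces.

1. If the level-$j$ call on the stack is a trial, its continuation follows. This is a call `Explore(j)` from a $j$-safe state.
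2. The loop of the level-$(j-1)$ call then resumes. This is distributed as a call `Explore(j−1)` from the state at that moment. All frontier levels are then at most $j-1<K$, so the state is $(j-1)$-safe by (3).

Applying (7) at the start of each piece, the expected total weight of later hits is at most $24KLf(S)$.

Let $\bar f=\max\{f(S),2^{-K}\}$. By (3), each hit has weight at most $2\bar f$. List the weights $w_1,w_2,\dots$ in execution order. Lemma 3.5 now gives
$$\mathbb E[Y(S)^2]=\mathbb E\sum_b w_b\Big(w_b+2\sum_{b'>b}w_{b'}\Big)\le f(S)\big(2\bar f+48KLf(S)\big)\le50(K+1)L\bar f^{\,2}.\qquad\square$$

### 7.4 Proof of Theorem 3.2

**Preparing the graph.** Assume $m\ge1$. Delete all edges of probability below $\epsilon\zeta/(2m)$. This lowers each $f(S)$ by at most $\epsilon\zeta/2$.

Replace each remaining edge by a path of $O(\Lambda)$ edges whose probabilities lie in $[1/2,1]$ and have product $p(e)$. This preserves $f$ on sets of original nodes. The new graph has size $O((m+n)\Lambda)$. It now suffices to achieve error $(\epsilon/2)\max\{f(S),\zeta\}$ in this graph.

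**The cost of a run.** Store $F$ in a search tree ordered by level and index, and keep a log of changes for rolling back. Each change is undone at most once. Every call either expands a node itself or makes at least two calls. The number of calls is therefore at most twice the number of expansions.

With calibrated levels, Lemma 3.5 shows that each node is expanded at most twice in expectation. Hence a run takes $O((m+n)\Lambda^2)$ expected time.

**Answering queries.** For each expansion, record the node and the time interval from the expansion until it is rolled back or the run ends. A record of a node in $S$ is a hit exactly when it does not start inside the interval of another record of a node in $S$. Thus $Y(S)$ can be computed by sorting the records of the nodes of $S$.

For a desired accuracy α, a *group* consists of $R=\lceil600(K+1)L/\alpha^2\rceil$ independent runs. It answers $S$ by the average of $Y(S)$ over these runs, with two exceptions in which it answers 0:

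- The group's construction exceeded 12 times the above bound on its expected time. In this case it is abandoned at that point.
- The nodes of $S$ have more than $24|S|R$ records in the group.

With calibrated levels, each exception has probability at most $1/12$ by Markov's inequality. By Lemma 3.6 and Chebyshev's inequality, the average has error above $\alpha\max\{f(S),2^{-K}\}$ with probability at most $1/12$. So a group answers within this error with probability at least $3/4$.

The median of $O(\log(1/\delta'))$ groups therefore does so with probability at least $1-\delta'$. The two exceptions make all time bounds hold in the worst case.

**Calibration.** Start with $K=0$ and $\ell\equiv0$. Given calibrated levels for $K$, use $\alpha=1/8$ to estimate $f(v)$ for each node of level $K$. Since these nodes have $f(v)\le2\cdot2^{-K}$, the error is at most $2^{-K}/4$.

- If the estimate is at least $\frac34 2^{-K}$, keep $v$ at level $K$. Then $f(v)\ge\frac12 2^{-K}$.
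- Otherwise move $v$ to level $K+1$. Then $f(v)<2\cdot2^{-(K+1)}$.

So (3) holds for $K+1$. Stop at $K=\lceil\log_2(1/\zeta)\rceil$, and build the final groups with $\alpha=\epsilon/2$.

Choose $\delta'$ with $\log(1/\delta')=O(\Lambda)$ so that all calibration estimates and one given final query are correct with probability at least $1-\delta$.

There are $O(\Lambda)$ stages, each with $O(\Lambda)$ groups of $O(\epsilon^{-2}\Lambda^2)$ runs. The preprocessing time is thus $O((m+n)\epsilon^{-2}\Lambda^6)$. A query sorts $O(|S|\epsilon^{-2}\Lambda^3)$ records, which takes $O(|S|\epsilon^{-2}\Lambda^4)$ time. $\square$

### 7.5 Proof of Lemma 3.7

Condition on $\mathcal F_i$ and on the first candidate set $C_0$. Assume $C_0\ne\emptyset$, since otherwise the phase costs nothing.

Number the iterations of the while loop $k=0,1,\dots$. Let $C_k$ and $x_k$ be the candidate set and the rate in iteration $k$, with $C_k=\emptyset$ once the phase has ended. Then $C_{k+1}\subseteq C_k$ and $x_{k+1}\le(1+\epsilon)x_k$.

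For the analysis only, give each node that is inactive at the start of the phase an independent edge to $t$ of probability $q$. These edges are hidden from the policy. Let $U$ be the set of those nodes that reach $t$ in the true realization.

Let $T$ be the first iteration that seeds a node of $U$, with $T=\infty$ if there is none. The event $T<\infty$ says that some node activated in the phase has a live edge to $t$. Hence
$$\Pr[T<\infty]=q\,\mathbb E[\psi_q(Z_i)]\le q\,\eta_i\,\mathbb E[\Delta_i], \tag{8}$$
where the inequality is (2). Put $d_k=|U\cap C_k|$ and $u_k=\mathbb E[x_kd_k\mathbf 1\{T\ge k\}]$. We bound $\sum_k u_k$ from both sides.

**Lower bound.** Condition on the policy's history before the coins of iteration $k$, and suppose $C_k\neq\emptyset$. Fewer than $\eta_i$ nodes have been activated in the phase. So $T\ge k$ has probability at least $(1-q)^{\eta_i}\ge1-\epsilon$.

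By Fact 2.1 and (1), each $v\in C_k$ reaches $t$ inside the current residual graph with probability $q\gamma_q(v)$, independently of the event $T\ge k$. The residual graph has not changed since the last call of `Filter`, so $\gamma_q(v)\ge\tau_ic(v)/(1+\epsilon)$. Therefore
$$u_k\ge\frac{1-\epsilon}{1+\epsilon}\,q\,\tau_i\,\mathbb E[\text{cost of iteration }k]. \tag{9}$$

**Upper bound.** Now condition on the whole realization, the edges to $t$, and the execution before the coins of iteration $k$. No node of $U$ is chosen in that iteration with probability $(1-x_k)^{d_k}$. Also,
$$x_kd_k(1-x_k)^{d_k}\le1-(1-x_k)^{d_k},$$
because the left side is at most the probability of choosing exactly one node of $U$. Since $x_{k+1}d_{k+1}\le(1+\epsilon)x_kd_k$ always holds,
$$u_{k+1}\le(1+\epsilon)\,\mathbb E\big[x_kd_k(1-x_k)^{d_k}\mathbf 1\{T\ge k\}\big]\le(1+\epsilon)\Pr[T=k].$$

The set $C$ changes only after a node is seeded, and the rate eventually reaches 1. So the phase seeds at least one node, and $\Pr[T<\infty]\ge q$. It follows that $u_0\le\epsilon^2/n\le\epsilon q\le\epsilon\Pr[T<\infty]$. Summing over $k$,
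$$\sum_ku_k\le(1+2\epsilon)\Pr[T<\infty].$$

Together with (8) and (9), this bounds the expected cost of the phase by $\alpha_1(\eta_i/\tau_i)\,\mathbb E[\Delta_i]$. Averaging over $C_0$ completes the proof. $\square$

### 7.6 Proof of Lemma 3.8

Assume the policy has not stopped before phase $i$, and let $W$ be its active set at that time.

If $i>1$, each node outside $W$ was rejected by `Filter` in phase $i-1$. At that time it had $\gamma_q(v)\le\tau_{i-1}c(v)/(1-\epsilon)$. Since then, the residual graph has only shrunk and $q$ has not decreased, so the bound still holds. For $i=1$, it holds with $\tau_0=n/c_{\min}$. By (2), in the graph $G-W$,
$$\mathbb E[\min\{I(\{v\}),\eta_i\}]\le\alpha_2\tau_ic(v)\quad\text{for all }v\notin W. \tag{10}$$

Let $v_1,v_2,\dots$ be the seeds of $\pi^*$, and let $W^*_s$ be its active set after $s$ seeds. Put $z_s=|W_s^*\setminus(W^*_{s-1}\cup W)|$.

Condition on $\mathcal F_i$ and on the history of $\pi^*$ before its $s$-th diffusion, including the choice of $v_s$. This information involves only coins and edges with tails in $W\cup W^*_{s-1}$. The other edges retain their original distribution.

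No live edge leaves $W\cup W^*_{s-1}$. Thus $z_s$ is either 0 or the spread of $v_s$ in a subgraph of $G-W$. By (10), the conditional expectation of $\min\{z_s,\eta_i\}$ is at most $\alpha_2\tau_ic(v_s)$.

Sum over those $s$ for which $c(v_1)+\dots+c(v_s)\le y$. This condition is decided before the $s$-th diffusion, and the costs in the sum total at most $\min\{c^*,y\}$.

If $c^*\le y$, all seeds of $\pi^*$ are included. Then $\sum_sz_s\ge\eta-|W|=\eta_i$, and so $\sum_s\min\{z_s,\eta_i\}\ge\eta_i$. We conclude that
$$\eta_i\Pr[c^*\le y\mid\mathcal F_i]\le\alpha_2\tau_i\,\mathbb E[\min\{c^*,y\}\mid\mathcal F_i].\qquad\square$$

### 7.7 Proof of Theorem 3.1

**Feasibility and time.** In the last phase, $\tau_ic(v)\le1$ for all $v$, and all estimates are at least 1. So `Filter` rejects nothing, and the policy reaches η regardless of estimation errors.

There are $O(\epsilon^{-1}\Lambda)$ phases, each with $O(\epsilon^{-1}\Lambda)$ iterations. Hence the number of rounds and the number of calls of `Filter` are at most some $Q=O(\epsilon^{-2}\Lambda^2)$.

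Use Theorem 3.2 with $\zeta=q\ge\epsilon/n$ and $\delta=1/(Qn^2\kappa)$. Each call of `Filter` takes $O((m+n)\epsilon^{-2}\Lambda^6)$ time, which gives the stated total.

The real and ideal executions differ with probability at most $Qn\delta=1/(n\kappa)$. Any execution costs at most $nc_{\max}$. So estimation errors add at most $c_{\min}\le\mathrm{OPT}$ to the expected cost, and it remains to analyze the ideal execution.

**Total progress.** In a phase that does not reach η, we have $\Delta_i\le\ln(\eta_i/\eta_{i+1})$. In the final phase, $\Delta_i\le1/\epsilon$. Therefore, in every execution,
$$\sum_i\Delta_i\le H:=\ln\eta+1/\epsilon. \tag{11}$$

**The largest price.** Let $\rho_{\max}=\max_i\rho_i$, and fix $z>0$. At the first phase with $\rho_i>z$, Lemma 3.8 with $y=z/2$ gives $\Pr[c^*>z/2\mid\mathcal F_i]\ge1/2$. Thus $\Pr[\rho_{\max}>z]\le2\Pr[c^*>z/2]$. Integrating over $z$,
$$\mathbb E[\rho_{\max}]\le4\,\mathrm{OPT}. \tag{12}$$

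**Total cost.** When $\rho_i>0$, take $y=\rho_i/\epsilon$ in Lemma 3.8. Markov's inequality gives $\rho_i\Pr[c^*>y\mid\mathcal F_i]\le\epsilon\,\mathbb E[\min\{c^*,y\}\mid\mathcal F_i]$. Adding the two bounds,
$$\rho_i\le(1+\epsilon)\,\mathbb E[\min\{c^*,\rho_i/\epsilon\}\mid\mathcal F_i].$$

Write $\bar\Delta_i=\mathbb E[\Delta_i\mid\mathcal F_i]$. By Lemma 3.7, the expected cost is at most $\alpha_1\alpha_2(1+\epsilon)$ times
$$\mathbb E\sum_i\min\{c^*,\rho_i/\epsilon\}\,\bar\Delta_i\ \le\ H\cdot\mathrm{OPT}+\int_0^\infty\mathbb E[\mathbf 1\{c^*>z\}X_z]\,dz,$$
where
$$X_z=\sum_i\mathbf 1\{\rho_i>\epsilon z\}(\bar\Delta_i-\Delta_i).$$
Here we wrote $\bar\Delta_i=\Delta_i+(\bar\Delta_i-\Delta_i)$, applied (11) to the first part, and expressed the minimum as an integral in the second.

The terms of $X_z$ are martingale differences. Since $\Delta_i\le1/\epsilon$, (11) gives
$$\mathbb E[X_z^2]\le\mathbb E\sum_i\mathbf 1\{\rho_i>\epsilon z\}\Delta_i^2\le\frac H\epsilon\Pr[\rho_{\max}>\epsilon z].$$

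Apply Cauchy–Schwarz first to the expectation and then to the integral. By (12), the integral is at most
$$\sqrt{\frac H\epsilon}\,\sqrt{\mathrm{OPT}\cdot\frac{\mathbb E[\rho_{\max}]}{\epsilon}}\le\frac{2\sqrt H}{\epsilon}\,\mathrm{OPT}\le(\epsilon H+\epsilon^{-3})\,\mathrm{OPT}.$$

Including estimation errors, the approximation ratio is at most
$$\alpha_1\alpha_2(1+\epsilon)\big((1+\epsilon)H+\epsilon^{-3}\big)+1=(1+O(\epsilon))\ln\eta+O(\epsilon^{-3}).\qquad\square$$

### 7.8 Optimality of the Leading Term

We recall the usual reduction from set cover. Given an instance with $N$ elements, create one node for each set and $M$ nodes for each element. Join each set to the copies of its elements by sure edges. Use unit costs and $\eta=NM$.

Every set cover is a feasible seed set. Conversely, suppose $k$ seeds activate η nodes. The sets among these seeds leave at most $k/M$ elements uncovered, so they extend to a cover of size at most $k(1+1/M)$.

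For every fixed $\xi>0$, approximating set cover within $(1-\xi)\ln N$ is NP-hard [11]. Take $M$ to be a large constant, so that $\ln\eta=\ln N+O(1)$. It follows that no randomized polynomial-time policy has ratio $(1-\xi)\ln\eta+O(1)$ for a fixed $\xi>0$, unless NP ⊆ BPP. $\square$
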